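\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp Mixing Thresholds for Sequential MCMC]{Sharp Mixing Thresholds for Sequential MCMC without Hyperboundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sequential Monte Carlo, normalizing constant, spectral gap, hyperboundedness, tempering, Feynman-Kac formula}

\begin{abstract}
We determine how much mixing Sequential MCMC needs when only a spectral gap and an upper bound $\gamma$ on the relative densities are known. If each mutation step contracts variances by the factor $\gamma^{-3}$, then the unnormalized particle approximation with $n$ levels and $N\ge 8\gamma n$ particles has mean squared error $O(\gamma n/N)$. For every larger factor there is a tempering model in which the variance grows exponentially in $n$, whatever the value of $N$. We find the corresponding threshold and the exact worst-case growth rate for all moments, both for general kernels and for reversible semigroups.
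\end{abstract}

\maketitle

\section{Introduction}

A Markov Chain Monte Carlo (MCMC) method estimates integrals with respect to a distribution which is known up to a constant, but it does not directly reveal that constant. Sequential MCMC methods (Del Moral, Doucet and Jasra \cite{DDJ06}) do both. They guide $N$ particles through distributions $\mu_0,\ldots,\mu_n$ by alternating resampling steps and MCMC steps, and the product of the average weights is an unbiased estimate of the ratio of normalizing constants. We write $\varphi_n$ for this estimate divided by its true value. Multiplying the empirical measure of the particles by $\varphi_n$ gives the unnormalized particle approximation $\nu_n^N$ of $\mu_n$. The moments of $\varphi_n$ measure the accuracy of the estimate, and they also govern the convergence of pseudo-marginal algorithms built on it, see Andrieu and Vihola \cite{AV15}.

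Schweizer \cite{Schw12}, following continuous-time work of Eberle and Marinelli \cite{EM13}, proved that $\nu_n^N$ has mean squared error $O(n/N)$ under three hypotheses. The relative densities $d\mu_{k+1}/d\mu_k$ are at most $\gamma$, the MCMC kernels contract variances by a sufficiently small factor $1-\rho$, and the kernels are hyperbounded. The first two already give $L_p$-stability of the Feynman-Kac propagators for $p=2,4,8,\ldots$ if $(1-\rho)\gamma^{p-1}<1$. In particular, the asymptotic variance is $O(n)$ as soon as $(1-\rho)\gamma<1$. Hyperboundedness is used only to control a remainder which is of lower order as $N\to\infty$. Yet it is a severe restriction. On a continuous state space it fails for every Metropolis chain which sometimes rejects, and it fails for Langevin dynamics with exponential tails. We therefore ask: how large can this remainder be without hyperboundedness?

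The answer is that it is either harmless or exponentially large. Theorem \ref{thmVar} shows that the error bound of \cite{Schw12} holds without hyperboundedness, with the same leading term and with smaller constants, if
\[
(1-\rho)\,\gamma^3\le 1 .
\]
If this inequality fails, Theorem \ref{thmSwap} gives a single tempering model with reversible kernels in which $\Var(\varphi_n)$ grows exponentially in $n$, at a rate which stays bounded away from zero as $N\to\infty$. Exponentially many particles are then needed to keep the variance bounded. For $\gamma^{-3}<1-\rho<\gamma^{-1}$ this happens although the asymptotic variance is $O(n)$.

Theorem \ref{thmMain} extends the dichotomy to every real $m>1$. Polynomially many particles control the $m$-th moment in all models if and only if
\[
(1-\rho)\,\gamma^{2m-1}\le 1 .
\]
If the kernels are obtained by running reversible continuous-time dynamics with spectral gap at least $b$ for a time $t$, the exact condition is instead
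\[
t\ \ge\ \frac{(\sqrt m+\sqrt{m-1})^2}{4}\cdot\frac{\log\gamma}{b}.
\]
An extremal example for the second threshold is the tempering of an exponential distribution, with Langevin dynamics on the logarithmic scale. In both classes we also compute the worst-case growth rate of the moments. As a by-product, Corollary \ref{corHyper} shows that hyperboundedness without any spectral gap gives bounds of the right order for all $m\ge2$. So each of the two mixing hypotheses of \cite{Schw12} is sufficient alone.

The thresholds have a simple explanation. Suppose that one line of descent stays in a region of very small mass where the weights are close to $\gamma$. Its offspring then take over the population, however large, and $\varphi_k$ grows by a factor close to $\gamma$ per level. A spectral gap still allows such a stay to have probability $((1-\rho)/\gamma)^{1/2}$ per level. The $m$-th moment explodes if $\gamma^m$ times this probability exceeds one.

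Non-asymptotic variance bounds of order $n/N$ were obtained by C\'erou, Del Moral and Guyader \cite{CDG11} under uniform mixing, and by Whiteley, Kantas and Jasra \cite{WKJ12} under multiplicative drift conditions. Whiteley and Lee \cite{WL14} study the exponential growth rate of the variance under uniform mixing, where it is $O(1/N)$. Lee and Santana-Gijzen \cite{LS24} extend \cite{Schw12} to mixtures, using Logarithmic Sobolev inequalities for the components. For the normalized particle approximation, Del Moral, Gerber and Jasra \cite{DGJ26} have recently derived time-uniform bounds from Lyapunov conditions.

Closer to our hypotheses, Paulin, Jasra and Thiery \cite{PJT19} bound the asymptotic variance in terms of spectral gaps. Marion, Mathews and Schmidler \cite{MMS23} obtain bounds in probability by a coupling argument, for which the running time per level has to grow with $N$ and $n$. Le Fay, Chopin and Vihola \cite{LCV26} develop this approach for normalizing constants, and we compare with their results in Section \ref{secCost}. To our knowledge, neither a variance bound of order $n/N$ from a fixed spectral gap alone nor the thresholds above have appeared before.

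Section \ref{secPre} fixes the setting. Section \ref{secVar} proves the variance bound and Section \ref{secMom} treats general moments. Section \ref{secLow} contains the lower bounds. Section \ref{secThr} combines these results into sharp thresholds, and Section \ref{secCost} discusses their consequences.

\section{Preliminaries}\label{secPre}

\subsection{Notation}

Let $E$ be a Polish space and let $B(E)$ be the space of bounded measurable real functions on $E$. We write $\mu(f)=\int f\,d\mu$, $\Var_\mu(f)=\mu(f^2)-\mu(f)^2$ and $Kf(x)=\int f(z)K(x,dz)$. The norm of $L_p(\mu_k)$ is denoted by $\|\cdot\|_{p,k}$. For a random variable $X$ we put $\|X\|_m=\EE[|X|^m]^{1/m}$.

\subsection{The Measure-Valued Model}

A \emph{model} consists of probability measures $(\mu_k)_{k\ge0}$ on $E$ with strictly positive relative densities $g_k=d\mu_{k+1}/d\mu_k$, and of Markov kernels $(K_k)_{k\ge1}$ with $\mu_kK_k=\mu_k$. The following assumption is in force throughout.

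\begin{ass}\label{assG}
There is $\gamma>1$ such that $g_k\le\gamma$ for all $k$.
\end{ass}

We put $h=\log\gamma$. Our basic mixing condition is the following one. It does not require reversibility.

\begin{ass}\label{assP}
There is $\rho\in(0,1)$ such that for all $k\ge1$ and $f\in B(E)$,
\[
\Var_{\mu_k}(K_kf)\le(1-\rho)\Var_{\mu_k}(f).
\]
\end{ass}

The Feynman-Kac propagators are defined by $q_{k-1,k}f=g_{k-1}K_kf$, by $q_{j,k}=q_{j,j+1}\cdots q_{k-1,k}$ for $j<k$, and by $q_{k,k}f=f$. They satisfy $\mu_j(q_{j,k}f)=\mu_k(f)$ and $q_{j,k}1\le\gamma^{k-j}$. For $p\ge1$, Assumption \ref{assG} and Jensen's inequality give
\begin{align}
\|q_{k-1,k}f\|_{p,k-1}^p&\le\gamma^{p-1}\|K_kf\|_{p,k}^p,\label{eqNorm}\\
|q_{k-1,k}f|^p&\le\gamma^{p-1}q_{k-1,k}(|f|^p).\label{eqPoint}
\end{align}

\subsection{The Interacting Particle System}

We study the algorithm of \cite{Schw12}. It starts from independent samples $\xi_0^1,\ldots,\xi_0^N$ from $\mu_0$. At level $k$, the particles are resampled multinomially with weights $g_{k-1}$ and are then moved independently with $K_k$. Let $\eta_k^N=\frac1N\sum_i\delta_{\xi_k^i}$, let $\mathcal F_k$ be generated by $\xi_0,\ldots,\xi_k$, and let $\mathcal F_{-1}$ be trivial. Given $\mathcal F_{k-1}$, the particles $\xi_k^1,\ldots,\xi_k^N$ are independent with common law $\pi_k$, where
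\[
\pi_0=\mu_0,\qquad \pi_k(f)=\frac{\eta_{k-1}^N(q_{k-1,k}f)}{\eta_{k-1}^N(g_{k-1})}.
\]
Define
\[
\varphi_k=\prod_{j=0}^{k-1}\eta_j^N(g_j),\qquad \nu_k^N=\varphi_k\,\eta_k^N .
\]
Then $\varphi_k=\nu_k^N(1)$ is $\mathcal F_{k-1}$-measurable, and for $k\ge 1$
\begin{equation}\label{eqPhi}
\varphi_k\,\pi_k(f)=\nu_{k-1}^N(q_{k-1,k}f),\qquad \varphi_k\le\gamma\varphi_{k-1}.
\end{equation}
With $f_j=q_{j,k}f$, telescoping gives the standard decomposition (see Del Moral \cite{DM04})
\begin{equation}\label{eqMart}
\nu_k^N(f)-\mu_k(f)=\sum_{j=0}^k\sum_{i=1}^N\Delta_{j,i},\qquad
\Delta_{j,i}=\frac{\varphi_j}{N}\big(f_j(\xi_j^i)-\pi_j(f_j)\big).
\end{equation}
In lexicographic order the $\Delta_{j,i}$ are martingale differences. In particular $\nu_k^N$ is unbiased and $\EE[\varphi_k]=1$.

\subsection{Moment Measures}

For a fixed $m>1$, define
\[
M_k(F)=\EE[\varphi_k^m\,\eta_k^N(F)]=\EE[\varphi_k^m\,\pi_k(F)],\qquad Z_k=M_k(1)=\EE[\varphi_k^m]\ge1 .
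\]
The measure $M_k$ records where the particles are in those runs which contribute to the $m$-th moment. We have $M_0=\mu_0$ and, by (\ref{eqPhi}),
\begin{equation}\label{eqDom}
M_k(F)=\EE[\varphi_k^{m-1}\nu_{k-1}^N(q_{k-1,k}F)]\le\gamma^{m-1}M_{k-1}(q_{k-1,k}F)\qquad\text{for }F\ge0 .
\end{equation}
Hence $M_k$ has a density $H_k\le\gamma^{(m-1)k}$ with respect to $\mu_k$.

\section{Non-asymptotic Error Bounds from a Spectral Gap}\label{secVar}

In this section $m=2$, and Assumption \ref{assP} holds with $(1-\rho)\gamma^3\le1$. Thus
\begin{equation}\label{eqGap3}
\mu_k\big((K_kf)^2\big)\le\gamma^{-3}\Var_{\mu_k}(f)+\mu_k(f)^2 .
\end{equation}
We begin with estimates for the propagators, obtained as in \cite[Section 4]{Schw12}. The $L_4$-bound grows with $k-j$ because we include the critical case.

\begin{lem}\label{lemProp}
For $j\le k$ and $f\in B(E)$ we have
\begin{align}
\Var_{\mu_j}(q_{j,k}f)&\le\gamma^{-2(k-j)}\Var_{\mu_k}(f)+\frac{\gamma^2}{\gamma+1}\,\mu_k(f)^2,\label{eqA}\\
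\|q_{j,k}f\|_{2,j}^2&\le\tfrac32\gamma\,\|f\|_{2,k}^2,\label{eqB}\\
\|q_{j,k}f\|_{4,j}^4&\le\Big(1+\tfrac{27}4(k-j)\gamma^4(\gamma-1)\Big)\|f\|_{4,k}^4.\label{eqC}
\end{align}
\end{lem}

\begin{proof}
Let $f_j=q_{j,k}f$. By (\ref{eqNorm}) and (\ref{eqGap3}),
\[
\Var_{\mu_{j-1}}(f_{j-1})\le\gamma^{-2}\Var_{\mu_j}(f_j)+(\gamma-1)\mu_k(f)^2 .
\]
Iteration gives (\ref{eqA}). Then (\ref{eqB}) follows from $1+\frac{\gamma^2}{\gamma+1}=\gamma+\frac1{\gamma+1}\le\frac32\gamma$. Using $(K_jf_j)^2\le K_j(f_j^2)$, we get in the same way
\[
\|f_{j-1}\|_{4,j-1}^4\le\gamma^3\mu_j\big((K_j(f_j^2))^2\big)\le\|f_j\|_{4,j}^4+(\gamma^3-1)\|f_j\|_{2,j}^4 .
\]
Inserting (\ref{eqB}) and $\gamma^3-1\le3\gamma^2(\gamma-1)$ and summing proves (\ref{eqC}).
\end{proof}

The next lemma replaces hyperboundedness. It shows that $M_k$ is nearly proportional to $\mu_k$. Put $S_k=\Var_{\mu_k}(H_k)^{1/2}$, so that
\begin{equation}\label{eqCS}
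|M_k(F)-Z_k\,\mu_k(F)|\le S_k\|F\|_{2,k}\qquad\text{for }F\in B(E).
\end{equation}

\begin{lem}\label{lemS}
We have $S_0=0$ and, for $k\ge1$,
\[
S_k\le\frac1N\sum_{j=0}^{k-1}\Big(\sqrt\gamma\,\gamma^{-(k-j)}Z_j+S_j\Big).
\]
\end{lem}

\begin{proof}
Let $F\in B(E)$ with $\mu_k(F)=0$ and $\|F\|_{2,k}\le1$. Put $F_j=q_{j,k}F$, $u_j=q_{j,k}1$, $c_j=\EE[\nu_j^N(u_j)\nu_j^N(F_j)]$ and $c_{-1}=0$. Conditional independence and (\ref{eqPhi}) give the two-particle recursion used in \cite{CDG11},
\[
c_j=\Big(1-\frac1N\Big)c_{j-1}+\frac1N M_j(u_jF_j).
\]
Moreover $M_k(F)=c_{k-1}$ by (\ref{eqPhi}). Therefore $|M_k(F)|\le\frac1N\sum_{j<k}|M_j(u_jF_j)|$.

The function $F_j$ is centered, and (\ref{eqA}) gives $\|F_j\|_{2,j}\le\gamma^{-(k-j)}$ and $\Var_{\mu_j}(u_j)\le\gamma$. Since also $0\le u_j\le\gamma^{k-j}$, we obtain
\[
|\mu_j(u_jF_j)|\le\sqrt\gamma\,\gamma^{-(k-j)},\qquad \|u_jF_j\|_{2,j}\le1 .
\]
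Now apply (\ref{eqCS}) to $u_jF_j$ and take the supremum over $F$.
\end{proof}

The exponent $3$ is what makes the decay of $F_j$ compensate for the largest possible growth of $u_j$. We can now state the first main result.

\begin{thm}\label{thmVar}
Let Assumptions \ref{assG} and \ref{assP} hold with $(1-\rho)\gamma^3\le1$. Let $n\ge1$ and $N\ge8\gamma n$. Then
\[
\Var(\varphi_n)\le\frac{2\gamma n}{N},
\]
and for all $f\in B(E)$
\[
N\,\EE\big[|\nu_n^N(f)-\mu_n(f)|^2\big]\le\sum_{j=0}^n\Var_{\mu_j}(q_{j,n}f)+\frac{7\gamma^2n^2}{N}\|f\|_{4,n}^2\le3\gamma n\|f\|_{4,n}^2 .
\]
\end{thm}

\begin{proof}
Put $x=\gamma n/N\le\frac18$, $\overline Z=\max_{k\le n}Z_k$, $\overline S=\max_{k\le n}S_k$ and $\Sigma=\sum_{l=1}^n\gamma^{-l}$. Lemma \ref{lemS} gives
\[
\tfrac78N\,\overline S\le(N-n)\overline S\le\sqrt\gamma\,\Sigma\,\overline Z .
\]
Since $\gamma\Sigma\le n$ and $(\gamma-1)\Sigma\le1$,
\[
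\gamma\Sigma^2\Big(1+\tfrac{27}4n\gamma^4(\gamma-1)\Big)\le\tfrac{31}4\gamma^4n^2 .
\]
Let $j\le k\le n$, $\|f\|_{4,k}=1$ and $f_j=q_{j,k}f$. From (\ref{eqC}) and $\frac87\sqrt{31/4}<3.2$ we conclude that
\begin{equation}\label{eqSf}
\overline S\,\|f_j\|_{4,j}^2\le3.2\,\gamma x\,\overline Z .
\end{equation}
By (\ref{eqMart}), and because $\varphi_j\pi_j(f_j)$ has mean $\mu_k(f)$,
\begin{align*}
N\,\EE\big[|\nu_k^N(f)-\mu_k(f)|^2\big]
&=\sum_{j=0}^k\Big(M_j(f_j^2)-\EE\big[(\varphi_j\pi_j(f_j))^2\big]\Big)\\
&\le\sum_{j=0}^k\Var_{\mu_j}(f_j)+\sum_{j=1}^k\big(M_j(f_j^2)-\mu_j(f_j^2)\big).
\end{align*}
Estimating the last sum with (\ref{eqCS}), (\ref{eqB}) and (\ref{eqSf}) yields
\begin{equation}\label{eqBoot}
N\,\EE\big[|\nu_k^N(f)-\mu_k(f)|^2\big]\le\sum_{j=0}^k\Var_{\mu_j}(f_j)+\gamma n\Big(\tfrac32(\overline Z-1)+3.2\,x\overline Z\Big).
\end{equation}
For $f=1$ the left side is $N(Z_k-1)$, and the sum of variances is at most $\gamma n$ by (\ref{eqA}). Maximizing over $k$ we find
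\[
\overline Z-1\le x\Big(1+\tfrac32(\overline Z-1)+0.4\,\overline Z\Big)\le1.4\,x+\tfrac{1.9}{8}(\overline Z-1).
\]
Hence $\overline Z-1\le2x$, which is the first claim. In particular $\overline Z\le\frac54$, so the bracket in (\ref{eqBoot}) is at most $7x$. This proves the first inequality of the second claim. For the last one, (\ref{eqA}) bounds the sum of variances by $1+\gamma n$, and $7x\le1$.
\end{proof}

The leading term is the asymptotic variance of $\nu_n^N(f)$, as in \cite[Theorem 3.2]{Schw12}. The order $\gamma n/N$ cannot be improved for $\gamma\ge2$. Indeed, for $K_k(x,\cdot)=\mu_k$ one has $\EE[\varphi_n^2]=\prod_{k<n}(1+\Var_{\mu_k}(g_k)/N)$, and $\Var_{\mu_k}(g_k)$ can be arbitrarily close to $\gamma-1$.

\section{$L_p$-stability and General Moments}\label{secMom}

\subsection{The Setting}

Now let $m>1$ be arbitrary. To treat general kernels and semigroups together, we use the following mixing condition.

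\begin{ass}\label{assR}
There are $r>1$, $\sigma>0$ and $\beta\ge0$ such that for all $k\ge1$ and all non-negative $f\in B(E)$,
\[
\mu_k\big((K_kf)^r\big)\le\sigma\,\mu_k(f^r)+\beta\,\mu_k(f)^r .
\]
\end{ass}

Assumption \ref{assP} implies this with $r=2$, $\sigma=1-\rho$ and $\beta=\rho$. We allow $\beta$ to be large, in which case the condition mainly restricts the action of $K_k$ on sets of small mass. In this respect it resembles the uniform integrability conditions of Wu \cite{Wu00}. Define
\[
\theta=(\sigma\gamma^{mr-1})^{1/r}.
\]
We fix some $\omega>\theta$ and put
\[
L=\max\left(1,\Big(\frac{\beta\gamma^{mr-1}}{\omega^r-\theta^r}\Big)^{\frac1{r(r-1)}}\right),\qquad Q_j=\gamma^{m-1}q_{j-1,j}.
\]

\subsection{Stability of Propagators and Moment Measures}

By (\ref{eqPoint}) and (\ref{eqDom}), the same operators $Q_j$ dominate the evolution of $|q_{j,k}f|^m$ and that of $M_j$. We first bound them on functions with a small integral.

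\begin{lem}\label{lemSmall}
If $F\ge0$, $\|F\|_{r,j}\le R$ and $\mu_j(F)\le L^{1-r}R$, then $\|Q_jF\|_{r,j-1}\le\omega R$.
\end{lem}

\begin{proof}
By (\ref{eqNorm}) and Assumption \ref{assR},
\[
\|Q_jF\|_{r,j-1}^r\le\gamma^{mr-1}\big(\sigma+\beta L^{-r(r-1)}\big)R^r\le\omega^rR^r.\qedhere
\]
\end{proof}

\begin{lem}\label{lemLp}
For $j\le k$ and $f\in B(E)$,
\[
\|q_{j,k}f\|_{mr,j}^m\le L^{mr-1}(\omega\vee1)^{k-j}\|f\|_{mr,k}^m .
\]
\end{lem}

\begin{proof}
Let $\|f\|_{mr,k}\le1$, $F_j=|q_{j,k}f|^m$ and $R_j=L^{mr-1}(\omega\vee1)^{k-j}$. We show $\|F_j\|_{r,j}\le R_j$ by backward induction. This is clear for $j=k$. Suppose it holds for $j$. Since $\mu_j(|q_{j,k}f|)\le\mu_k(|f|)\le1$, H\"older's inequality gives
\[
\mu_j(F_j)\le\mu_j(F_j^r)^{\frac{m-1}{mr-1}}\le R_j^{1-\frac{r-1}{mr-1}}\le L^{1-r}R_j .
\]
By (\ref{eqPoint}) we have $F_{j-1}\le Q_jF_j$, so Lemma \ref{lemSmall} gives $\|F_{j-1}\|_{r,j-1}\le\omega R_j\le R_{j-1}$.
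\end{proof}

\begin{lem}\label{lemM}
For $j\ge0$ and non-negative $F\in B(E)$,
\[
M_j(F)\le L\,\|F\|_{r,j}\sum_{i=0}^j\omega^{j-i}Z_i .
\]
\end{lem}

\begin{proof}
The case $j=0$ is clear. Let $j\ge1$ and $R=\|F\|_{r,j}$. As $M_j\ll\mu_j$, we may assume $R>0$. The function $G=(F-LR)^+$ satisfies $G\le F$ and $G\le F^r/(LR)^{r-1}$. Thus $\mu_j(G)\le L^{1-r}R$, and Lemma \ref{lemSmall} gives $\|Q_jG\|_{r,j-1}\le\omega R$. By (\ref{eqDom}),
\[
M_j(F)\le LR\,Z_j+M_j(G)\le LR\,Z_j+M_{j-1}(Q_jG),
\]
and the claim follows by induction.
\end{proof}

\subsection{Moment Bounds}

Let $s=m\wedge2$. If $\EE[D\,|\,X]=0$, then
\begin{equation}\label{eqSmooth}
\|X+D\|_m^s\le\|X\|_m^s+\max(2,m-1)\,\|D\|_m^s .
\end{equation}
For $m\ge2$ see Rio \cite[Proposition 2.1]{Rio09}. For $m<2$ this is the inequality of von Bahr and Esseen \cite{BE65}, which follows from $|x+d|^m\le|x|^m+m|x|^{m-1}\operatorname{sgn}(x)d+2|d|^m$. Define
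\[
\delta=2^s\max(2,m-1)\,\frac{L^{rs}}{N^{s-1}},\qquad w=\omega^{s/m},\qquad
e_n=\sup_{\|f\|_{mr,n}\le1}\big\|\nu_n^N(f)-\mu_n(f)\big\|_m ,
\]
where the supremum runs over $f\in B(E)$.

\begin{thm}\label{thmMom}
Let Assumptions \ref{assG} and \ref{assR} hold and let $\omega>\theta$. The following bounds hold for all $n$ and $N$.
\begin{itemize}
\item[(i)] If $\omega<1$, then
\[
e_n^s\le\Big(1+\frac{\delta}{1-w}\Big)^{n+1}-1 .
\]
\item[(ii)] If $\omega\ge1$, then
\[
\|\varphi_n\|_m^s\le2w^n\exp(n\sqrt{2\delta}),\qquad e_n^s\le2\delta(n+1)^2w^n\exp(n\sqrt{2\delta}).
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $\|f\|_{mr,k}\le1$. In (\ref{eqMart}) we have $\|\Delta_{j,i}\|_m\le\frac2NM_j(|f_j|^m)^{1/m}$. By Lemmas \ref{lemLp} and \ref{lemM},
\[
M_j(|f_j|^m)\le L^{mr}(\omega\vee1)^{k-j}\sum_{i=0}^j\omega^{j-i}Z_i .
\]
Put $z_i=Z_i^{s/m}=\|\varphi_i\|_m^s$. Repeated use of (\ref{eqSmooth}) and the subadditivity of $x\mapsto x^{s/m}$ give
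\begin{align}
e_k^s&\le\delta\sum_{j=0}^{k}(w\vee1)^{k-j}\sum_{i=0}^jw^{j-i}z_i,\label{eqRec1}\\
z_k&\le1+\delta\sum_{j=0}^{k-1}(w\vee1)^{k-j}\sum_{i=0}^jw^{j-i}z_i.\label{eqRec2}
\end{align}
For (\ref{eqRec2}) we took $f=1$, started the martingale at the constant $1$, and used that the increments $\Delta_{k,i}$ then vanish.

(i) Let $\delta'=\delta/(1-w)$. By (\ref{eqRec2}) we have $z_k\le1+\delta'\sum_{i<k}z_i$, hence $z_k\le(1+\delta')^k$. By (\ref{eqRec1}), $e_n^s\le\delta'\sum_{i\le n}z_i\le(1+\delta')^{n+1}-1$.

(ii) By (\ref{eqRec2}), the numbers $\tilde z_k=w^{-k}z_k$ satisfy $\tilde z_k\le1+\delta\sum_{i<k}(k-i)\tilde z_i$. With $a=\sqrt{2\delta}$,
\[
\delta\sum_{l\ge1}le^{-la}=\frac{\delta}{4\sinh^2(a/2)}\le\frac12 .
\]
Induction therefore gives $\tilde z_k\le1+e^{ka}\le2e^{ka}$. This is the first bound, and inserting it into (\ref{eqRec1}) gives the second.
\end{proof}

The theorem also explains the role of hyperboundedness: it makes $\theta$ arbitrarily small.

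\begin{cor}\label{corHyper}
Let Assumption \ref{assG} hold. Suppose that $\|K_kf\|_{r,k}\le A\|f\|_{p,k}$ for all $k$ and $f$, where $1<p<r$. Then for every $m\ge2$ there is $C=C(m,p,r,A,\gamma)$ such that $e_n\le C\sqrt{n/N}$ whenever $N\ge n\ge1$.
\end{cor}

\begin{proof}
H\"older's inequality gives $\|f\|_{p,k}\le\|f\|_{1,k}^a\|f\|_{r,k}^{1-a}$ for some $a\in(0,1)$. By Young's inequality, Assumption \ref{assR} holds for every $\sigma>0$ with a suitable $\beta$. Choose $\sigma$ such that $\theta<1$ and apply Theorem \ref{thmMom}(i).
\end{proof}

\section{Exponential Lower Bounds}\label{secLow}

\subsection{A Generic Lower Bound}

Let $(X_k)$ be the Markov chain with $X_0\sim\mu_0$ and $X_k\sim K_k(X_{k-1},\cdot)$. Then
\[
q_{k,i}1(x)=\EE\Big[\prod_{j=k}^{i-1}g_j(X_j)\,\Big|\,X_k=x\Big].
\]
We bound the moments of $\varphi_n$ from below by a probability for this single chain. The number of particles enters only through a factor $N^{-m}$ for every block of $\ell$ levels. Following one distinguished line of descent is an idea familiar from conditional particle filters, see Andrieu, Lee and Vihola \cite{ALV18}.

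\begin{prop}\label{propLow}
Let $\ell\ge1$ be an integer and let $\kappa\in(0,1]$. Let $D_0,\ldots,D_{n-1}$ be measurable sets such that
\[
q_{k,i}1\ge\kappa\gamma^{i-k}\ \text{ on }D_k\qquad\text{for }k<i\le k+\ell .
\]
Then for all $N\ge1$ and $m>1$,
\[
\EE[\varphi_n^m]\ge N^{-m\lceil n/\ell\rceil}\,\kappa^{(m+1)n}\,\gamma^{mn}\;\PP[X_k\in D_k\text{ for }0\le k<n].
\]
\end{prop}

\begin{proof}
For $u,F\in B(E)$ with $0\le u\le1$ and $F\ge0$, define
\[
\Phi_k(u,F)=\EE\big[\varphi_k^m\,\eta_k^N(u)^m\,\eta_k^N(F)\big],\qquad
\Psi_k(u,F)=\EE\big[\varphi_k^m\,\pi_k(u)^m\,\pi_k(F)\big].
\]
From (\ref{eqPhi}) and $\eta_k^N(g_k)\le\gamma$ we get
\begin{equation}\label{eqStep1}
\Psi_{k+1}(u,F)\ge\gamma^{m-1}\,\Phi_k\big(\gamma^{-1}q_{k,k+1}u,\;q_{k,k+1}F\big).
\end{equation}
By exchangeability, and by Jensen's inequality applied conditionally on $\xi_k^1$,
\[
\EE\big[\eta_k^N(u)^m\eta_k^N(F)\,\big|\,\mathcal F_{k-1}\big]\ge\int F(x)\Big(\frac{u(x)}N+\frac{N-1}N\pi_k(u)\Big)^m\pi_k(dx).
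\]
Where $u(x)\ge\kappa$, the bracket is at least $\kappa\,\pi_k(u)$ and also at least $\kappa/N$. Hence, if $u\ge\kappa$ on $\{F>0\}$,
\begin{equation}\label{eqStep2}
\Phi_k(u,F)\ge\kappa^m\max\big(\Psi_k(u,F),\;N^{-m}\Psi_k(1,F)\big).
\end{equation}

Now put $F_n=1$ and $F_k=1_{D_k}\,q_{k,k+1}F_{k+1}$. Let
\[
\iota(k)=\min(\ell\lceil k/\ell\rceil,n),\qquad u_k=\gamma^{k-\iota(k)}q_{k,\iota(k)}1 .
\]
Then $0\le u_k\le1$. For $k<n$ we have $k<\iota(k+1)\le k+\ell$, so $\gamma^{-1}q_{k,k+1}u_{k+1}\ge\kappa$ on $D_k$. If $\ell$ does not divide $k$, this function equals $u_k$. Since $\Phi_k$ is monotone in $F$, (\ref{eqStep1}) and (\ref{eqStep2}) then give
\[
\Psi_{k+1}(u_{k+1},F_{k+1})\ge\gamma^{m-1}\kappa^m\,\Psi_k(u_k,F_k).
\]
If $\ell$ divides $k$, then $u_k=1$, and the same inequality holds with an additional factor $N^{-m}$. This occurs for $\lceil n/\ell\rceil$ values of $k\in\{0,\ldots,n-1\}$.

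It remains to identify the two ends of this chain of inequalities. We have $\Psi_n(u_n,F_n)=\EE[\varphi_n^m]$ and
\[
\Psi_0(u_0,F_0)=\mu_0(F_0)=\EE\Big[\prod_{k<n}g_k(X_k)1_{D_k}(X_k)\Big].
\]
Finally $g_k=q_{k,k+1}1\ge\kappa\gamma$ on $D_k$.
\end{proof}

\subsection{A Tempering Model}

For the rest of this section let $E=(0,\infty)$ and
\begin{equation}\label{eqModel}
\mu_k(dx)=\gamma^k\exp(-\gamma^kx)\,dx .
\end{equation}
These are the Gibbs measures of the energy function $x$ at the inverse temperatures $\gamma^k$. We use the coordinates $y_k(x)=-\log(\gamma^kx)$, so that $y_{k+1}=y_k-h$. Under $\mu_k$, the coordinate $y_k$ has the Gumbel density $p(y)=\exp(-y-e^{-y})$. Moreover
\[
g_k=\gamma\exp\big(-(\gamma-1)e^{-y_k}\big).
\]
So Assumption \ref{assG} holds, and $g_k$ is close to $\gamma$ where $y_k$ is large. Put $Y_k=y_k(X_k)$.

\begin{lem}\label{lemCrit}
Suppose there are constants $C_0\ge1$ and $J\ge0$ with the following properties.
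\begin{itemize}
\item[(a)] For all integers $k\ge0$, $\ell\ge1$ and all $y\ge C_0\ell$,
\[
\PP\Big[\min_{k\le i<k+\ell}Y_i<\ell\,\Big|\,Y_k=y\Big]\le e^{-\ell}.
\]
\item[(b)] For all $a\ge C_0$ and $n\ge1$,
\[
\PP[Y_k\ge a\text{ for }0\le k<n]\ge\exp\big(-nJ-C_0(a+ne^{-a}+\log n)\big).
\]
\end{itemize}
Then for every $m>1$ there is $C<\infty$ such that for all $n,N\ge1$,
\[
\EE[\varphi_n^m]\ge\exp\Big(n(mh-J)-C\sqrt{n\log(eN)}\Big).
\]
\end{lem}

\begin{proof}
By (a), Proposition \ref{propLow} applies to $D_k=\{y_k\ge C_0\ell\}$ with
\[
\kappa=(1-e^{-\ell})\exp(-\gamma\ell e^{-\ell})\ge\exp\big(-(1+\gamma)/\ell\big).
\]
Together with (b) for $a=C_0\ell$ this gives
\[
\log\EE[\varphi_n^m]\ge n(mh-J)-C'\Big(\Big(\frac n\ell+1\Big)\log(eN)+\ell+\log n\Big),
\]
where $C'$ does not depend on $\ell$, $n$ or $N$. If $\log(eN)\le n$, choose $\ell=\lceil\sqrt{n\log(eN)}\,\rceil$. Otherwise the claim follows from $\EE[\varphi_n^m]\ge1$, provided that $C\ge mh$.
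\end{proof}

\subsection{Langevin Dynamics}

Consider the Langevin diffusion for the density $p$,
\begin{equation}\label{eqSDE}
d\Xi_v=(e^{-\Xi_v}-1)\,dv+\sqrt2\,dB_v .
\end{equation}
It does not explode, and it is reversible with Dirichlet form $\int(f')^2p\,dy$. The following bound is known. We include a proof by the method of Chen and Wang \cite{CW97}.

\begin{lem}\label{lemGumbel}
The diffusion (\ref{eqSDE}) has spectral gap at least $1/4$.
\end{lem}

\begin{proof}
Let $\chi(y)=e^{y/2}-2e^{-y/2}$. Then $\chi p=-(2e^{y/2}p)'$ and $\chi'\ge\frac12e^{y/2}$. Hence $\int\chi p=0$ and $\int_z^\infty\chi p\le4\chi'(z)p(z)$. For $x<y$, the Cauchy-Schwarz inequality gives
\[
(f(y)-f(x))^2\le(\chi(y)-\chi(x))\int_x^y\frac{f'(z)^2}{\chi'(z)}\,dz .
\]
Integrating against $p(x)p(y)$ over $\{x<y\}$ yields
\[
\Var_p(f)\le\int\frac{f'(z)^2}{\chi'(z)}\Big(\int_z^\infty\chi p\Big)dz\le4\int(f')^2p\,dz.\qedhere
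\]
\end{proof}

\begin{thm}\label{thmLangevin}
In the model (\ref{eqModel}), let $K_k$ run the diffusion (\ref{eqSDE}) in the coordinate $y_k$ for a time $T>0$. Then for every $m>1$ there is $C<\infty$ such that for all $n,N\ge1$,
\[
\EE[\varphi_n^m]\ge\exp\left(n\Big((m-1)h-\frac{(T-h)^2}{4T}\Big)-C\sqrt{n\log(eN)}\right).
\]
\end{thm}

\begin{proof}
We obtain $Y_{k+1}$ by running (\ref{eqSDE}) from $Y_k-h$, and the drift is at least $-1$. Therefore
\[
Y_{k+i}\ge Y_k+W_{iT},\qquad W_v=\sqrt2B_v-cv,\qquad c=1+h/T,
\]
where $B$ is a standard Brownian motion independent of $Y_k$. We have
\[
\PP\Big[\min_{v\le\ell T}\sqrt2B_v\le-2\ell\sqrt T\Big]\le e^{-\ell}.
\]
So condition (a) of Lemma \ref{lemCrit} holds for $C_0\ge1+T+h+2\sqrt T$.

The event in (b) occurs if $Y_0\ge a+1$ and $W$ does not hit $-1$ before time $nT$. The first event has probability $1-\exp(-e^{-a-1})\ge e^{-a-2}$. The hitting time has the inverse Gaussian density $(4\pi v^3)^{-1/2}\exp(-(1-cv)^2/(4v))$. Integrating over $[nT,nT+1]$, we see that the second event has probability at least $c'n^{-3/2}\exp(-nTc^2/4)$ with $c'=c'(T,h)>0$. Thus (b) holds for large $C_0$ with
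\[
J=\frac{(T+h)^2}{4T}=h+\frac{(T-h)^2}{4T}.\qedhere
\]
\end{proof}

A lower bound on the relative densities would not prevent this growth. For the Laplace distributions $\mu_k(dx)=\frac12e^{-|x-kh|}dx$ on $\mathbb R$ we have $\gamma^{-1}\le g_k\le\gamma$, and $g_k=\gamma$ where $y_k:=x-kh\ge h$. The Langevin diffusion again has drift at least $-1$ and spectral gap $1/4$, see \cite[Section 4.4]{BGL14}. The proofs of Lemma \ref{lemCrit} and Theorem \ref{thmLangevin} apply with only the constants changed.

\subsection{Extremal Reversible Kernels}

A general reversible kernel can keep the chain in the tail more efficiently than a diffusion with the same contraction. We construct kernels which undo the shift from $y_k$ to $y_{k+1}$ with probability about $\lambda\gamma^{-1/2}$, while their norm on centered functions is close to $\lambda$.

\begin{thm}\label{thmSwap}
Let $\rho\in(0,1)$ and $0<\lambda<\min(\sqrt{1-\rho},\gamma^{-1/2})$. For the measures (\ref{eqModel}) there are reversible kernels $K_k$ which satisfy Assumption \ref{assP} and have the following property. For every $m>1$ there is $C<\infty$ such that for all $n,N\ge1$,
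\[
\EE[\varphi_n^m]\ge\big(\lambda\gamma^{m-\frac12}\big)^n\exp\Big(-C\sqrt{n\log(eN)}\Big).
\]
\end{thm}

\begin{proof}
\emph{Construction.} The function $U_k(x)=1-\exp(-\gamma^kx)$ is uniformly distributed on $(0,1)$ under $\mu_k$. We say that $x$ has label $l\in\mathbb N_0$ at level $k$ if $\gamma^{-l-1}\le U_k(x)<\gamma^{-l}$. Write $l=2i+\epsilon$ with $\epsilon\in\{0,1\}$. Under $\mu_k$ the components $i$ and $\epsilon$ are independent, with laws $p_1(i)\propto\gamma^{-2i}$ and $p_2(\epsilon)\propto\gamma^{-\epsilon}$.

On $\{0,1\}$ define
\[
A=\lambda\begin{pmatrix}0&\gamma^{-1/2}\\ \gamma^{1/2}&0\end{pmatrix},\qquad
\psi=1-A1,\qquad
A'(\epsilon,\epsilon')=\frac{\psi(\epsilon)\psi(\epsilon')p_2(\epsilon')}{p_2(\psi)} .
\]
We have $0<\psi<1$, and both matrices are self-adjoint in $L_2(p_2)$. The eigenvalues of $A$ are $\pm\lambda$. The matrix $A'$ is positive semidefinite, with norm and trace equal to $p_2(\psi^2)/p_2(\psi)<1$. The sum $A+A'$ is stochastic. Its second eigenvalue is $\operatorname{tr}(A')-1<0$, and it is at least $-\lambda$ because $A'$ is positive semidefinite.

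The lazy nearest-neighbour Metropolis chain for the geometric law $p_1$ has positive conductance. Hence it has a spectral gap, by Cheeger's inequality (Lawler and Sokal \cite{LS88}). Let $P$ be its $d$-th power, with $d$ so large that $P$ has norm at most $\sqrt{1-\rho}-\lambda$ on centered functions. Define a reversible Markov kernel on the labels by
\[
\overline K=I\otimes A+P\otimes A' .
\]
On functions of $\epsilon$ alone it acts as $A+A'$. On their orthogonal complement, which consists of the functions centered in $i$ for each $\epsilon$, its norm is at most $\lambda+(\sqrt{1-\rho}-\lambda)$. Thus $\overline K$ has norm at most $\sqrt{1-\rho}$ on all centered functions.

Let $K_k$ move the label at level $k$ with $\overline K$, and then draw a point from $\mu_k$ conditioned on the new label. This kernel is reversible and satisfies Assumption \ref{assP}.

\emph{Condition (a) of Lemma \ref{lemCrit}.} Put $V_k=U_k(X_k)=1-\exp(-e^{-Y_k})$. Then $V_k\le e^{-Y_k}$, and $e^{-Y_k}\le2V_k$ whenever $V_k\le\frac12$. Since $U_{k+1}=1-(1-U_k)^\gamma$,
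\begin{equation}\label{eqShift}
\gamma V_k-\gamma^2V_k^2\le U_{k+1}(X_k)\le\gamma V_k .
\end{equation}
The kernel $\overline K$ changes the label by at most $2d+1$, so $V_{k+1}\le\gamma^{2d+3}V_k$. Let $C_0\ge2+(2d+3)h$ and $Y_k\ge C_0\ell$. Then for $k\le j<k+\ell$ we have $V_j\le e^{-2\ell}$ and therefore $Y_j\ge\ell$. The probability in (a) is zero.

\emph{Condition (b).} Let $l$ be the smallest odd positive integer with $\gamma^{-l}\le e^{-a}/2$. If $X_k$ has label $l$ at level $k$, then $Y_k\ge a$. For $k=0$ this label has probability
\[
(1-\gamma^{-1})\gamma^{-l}\ge\frac{\gamma-1}{2\gamma^3}\,e^{-a}.
\]
Condition on $X_0,\ldots,X_k$ all having label $l$ at their respective levels. Then $V_k$ is uniform on $[\gamma^{-l-1},\gamma^{-l})$. By (\ref{eqShift}), the point $X_k$ has label $l-1$ at level $k+1$ unless $V_k<\gamma^{-l-1}+\gamma^{1-2l}$. This exception has probability at most $\gamma^2e^{-a}/(\gamma-1)$, which is below $\frac12$ if $C_0$ is large. From the even label $l-1$, the kernel $\overline K$ returns to $l$ with probability at least $A(0,1)=\lambda\gamma^{-1/2}$. Therefore
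\[
\PP[Y_k\ge a\text{ for }0\le k<n]\ge\frac{\gamma-1}{2\gamma^3}\,e^{-a}\left(\Big(1-\frac{\gamma^2e^{-a}}{\gamma-1}\Big)\lambda\gamma^{-1/2}\right)^{n}.
\]
So (b) holds for large $C_0$ with $J=\frac h2-\log\lambda$, and Lemma \ref{lemCrit} completes the proof.
\end{proof}

\section{Sharp Thresholds from Poincar\'e Inequalities}\label{secThr}

We consider two classes of models, both subject to Assumption \ref{assG}. The class $\mathcal K(\gamma,\rho)$ consists of the models which satisfy Assumption \ref{assP}. For $b,t>0$, the class $\mathcal S(\gamma,b,t)$ consists of the models with $K_k=e^{t\mathcal L_k}$, where $\mathcal L_k$ generates a strongly continuous symmetric Markov semigroup on $L_2(\mu_k)$ with spectral gap at least $b$. The second class is contained in the first with $1-\rho=e^{-2bt}$. For semigroups, however, we can also optimize the exponent $r$ in Assumption \ref{assR}, by the following classical estimate.

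\begin{lem}\label{lemSV}
For every $r\in(1,2]$, the models in $\mathcal S(\gamma,b,t)$ satisfy Assumption \ref{assR} with $\sigma=\exp(-4bt(r-1)/r)$ and $\beta=1-\sigma$.
\end{lem}

\begin{proof}
By approximation we may assume $\inf f>0$. Let $f_v=e^{v\mathcal L_k}f$ and let $\mathcal E$ be the Dirichlet form. The Stroock-Varopoulos inequality \cite{Var85} states that
\[
\mathcal E(f_v,f_v^{r-1})\ge\frac{4(r-1)}{r^2}\,\mathcal E(f_v^{r/2},f_v^{r/2}).
\]
Since $r\le2$, Jensen's inequality gives $\mu_k(f_v^{r/2})^2\le\mu_k(f)^r$. With the Poincar\'e inequality we obtain, for $v>0$,
\[
\frac{d}{dv}\mu_k(f_v^r)=-r\,\mathcal E(f_v,f_v^{r-1})\le-\frac{4b(r-1)}{r}\big(\mu_k(f_v^r)-\mu_k(f)^r\big).
\]
Gronwall's lemma gives the claim.
\end{proof}

Write $T=4bt$ and define
\[
\Lambda_m=\begin{cases}
(m-1)h+\frac12\log\min\big(1,(1-\rho)\gamma\big)&\text{for }\mathcal K(\gamma,\rho),\\[6pt]
(m-1)h-\dfrac{((T-h)^+)^2}{4T}&\text{for }\mathcal S(\gamma,b,t).
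\end{cases}
\]
In the first case, $\Lambda_m$ has the sign of $(1-\rho)\gamma^{2m-1}-1$. In the second case it has the sign of $(\sqrt m+\sqrt{m-1})^2h-4bt$. Let $N_m(n)$ be the smallest $N$ such that $\|\varphi_n-1\|_m\le1$ for every model in the class. Let $Z^*_m(n,N)$ be the supremum of $\EE[\varphi_n^m]$ over the class.

\begin{thm}\label{thmMain}
Fix $m>1$ and one of the classes $\mathcal K(\gamma,\rho)$ and $\mathcal S(\gamma,b,t)$. There are constants $c,C>0$ such that the following statements hold.
\begin{itemize}
\item[(i)] If $\Lambda_m<0$, then $N_m(n)\le Cn$ for $m\ge2$, and $N_m(n)\le Cn^{1/(m-1)}$ for $m<2$.
\item[(ii)] If $\Lambda_m=0$, then $N_m(n)\le Cn^C$. For $m=2$ and the class $\mathcal K(\gamma,\rho)$ we have $N_2(n)\le\lceil8\gamma n\rceil$.
\item[(iii)] If $\Lambda_m>0$, then $N_m(n)\ge e^{cn}$ for all large $n$. This many particles are already needed for one fixed reversible model.
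\item[(iv)] For every $N$ we have $\liminf_{n\to\infty}\frac1n\log Z_m^*(n,N)\ge\max(\Lambda_m,0)$, and
\[
\lim_{N\to\infty}\,\limsup_{n\to\infty}\,\frac1n\log Z_m^*(n,N)=\max(\Lambda_m,0).
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Upper bounds.} If $\Lambda_m=(m-1)h$, only (iv) requires an upper bound, and $\EE[\varphi_n^m]\le\gamma^{(m-1)n}$ provides it. Otherwise Assumption \ref{assR} holds throughout the class with $\log\theta=\Lambda_m$. For $\mathcal K(\gamma,\rho)$, take $r=2$ and $\sigma=1-\rho$. For $\mathcal S(\gamma,b,t)$ we have $T>h$, and Lemma \ref{lemSV} with $x=1-1/r$ gives
\[
\log\theta=(m-1)h-(T-h)x+Tx^2 .
\]
This equals $\Lambda_m$ for $x=(T-h)/(2T)$, that is, for $r=2T/(T+h)\in(1,2)$.

Now (i) follows from Theorem \ref{thmMom}(i) with a fixed $\omega\in(\theta,1)$, since $\|\varphi_n-1\|_m\le e_n$. For (ii), apply Theorem \ref{thmMom}(ii) with $\omega=1+1/n$. Then $w^n\le e$ and $\delta\le C'n^{s/(r-1)}N^{1-s}$. Polynomially many particles therefore give $\delta\le\frac1{20}(n+1)^{-2}$, which implies $e_n\le1$. The second part of (ii) follows from Theorem \ref{thmVar}. For (iv), fix $\omega>\max(\theta,1)$. Theorem \ref{thmMom}(ii) gives
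\[
\limsup_{n\to\infty}\frac1n\log Z_m^*(n,N)\le\log\omega+\frac ms\sqrt{2\delta}.
\]
Let $N\to\infty$, so that $\delta\to0$, and then let $\omega$ decrease to $\max(\theta,1)$.

\emph{Lower bounds.} We claim that for every $\Lambda'<\Lambda_m$ the class contains a reversible model with
\begin{equation}\label{eqWitness}
\EE[\varphi_n^m]\ge\exp\Big(n\Lambda'-C'\sqrt{n\log(eN)}\Big)\qquad\text{for all }n,N\ge1 .
\end{equation}
For $\mathcal K(\gamma,\rho)$ this is Theorem \ref{thmSwap}, with $\lambda$ close to its upper limit. For $\mathcal S(\gamma,b,t)$, use Theorem \ref{thmLangevin} with the running time $T'=\max(T,h)$. Multiplying the generator by $T'/t$ turns the running time into $t$. By Lemma \ref{lemGumbel} the spectral gap is then at least $T'/(4t)\ge b$, so the model belongs to the class.

Together with $\EE[\varphi_n^m]\ge1$, the bound (\ref{eqWitness}) completes the proof of (iv). For (iii), choose $\Lambda'>0$. If $\|\varphi_n-1\|_m\le1$, then $\EE[\varphi_n^m]\le2^m$. By (\ref{eqWitness}) this forces $C'\sqrt{n\log(eN)}\ge n\Lambda'-m\log2$, and hence $N\ge e^{cn}$ for large $n$.
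\end{proof}

We do not claim that the polynomial orders are optimal in (i) for $m<2$, or in the first part of (ii).

\section{Computational Cost and the Asymptotic Variance}\label{secCost}

Suppose that each level comes with a reversible MCMC kernel, for example a Metropolis kernel, whose absolute spectral gap is at least $b$. Let $\varepsilon\in(0,1]$. Use $t=\lceil3\log\gamma/(2b)\rceil$ steps per level and $N=\lceil8\gamma n/\varepsilon^2\rceil$ particles. Theorem \ref{thmVar} then gives $\Var(\varphi_n)\le\varepsilon^2/4$. So the usual unbiased estimate of the normalizing constant has relative error at most $\varepsilon$ with probability at least $3/4$. For fixed $\gamma$ the total number of MCMC steps is
\[
nNt=O\Big(\frac{n^2}{b\,\varepsilon^2}\Big),
\]
without logarithmic factors.

For comparison, \cite[Corollary 5.6]{Schw12} requires hypercontractivity, a running time above $7\log\gamma/(2b)$ and more than $6\gamma^{17/4}n$ particles. From a spectral gap, Le Fay, Chopin and Vihola \cite{LCV26} obtain the cost $O(n^3/(b\varepsilon^2))$ for the waste-free variant of the algorithm. Their quadratic bound for the standard algorithm is in terms of a $\beta$-mixing time, at an accuracy which depends on $n$ and $\varepsilon$. On the other hand, they only assume $\chi^2$-bounds on the relative densities, which is weaker than Assumption \ref{assG}.

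Our results also limit what can be read off from the central limit theorem. If $\alpha=(1-\rho)\gamma<1$, the recursion in the proof of Lemma \ref{lemProp} bounds the asymptotic variance of $\varphi_n$ by
\[
\sum_{j=0}^n\Var_{\mu_j}(q_{j,n}1)\le\frac{\gamma-1}{1-\alpha}\,n .
\]
The Langevin model of Theorem \ref{thmLangevin} satisfies Assumption \ref{assP} with $1-\rho=e^{-T/2}$. For
\[
2\log\gamma<T<(3+2\sqrt2)\log\gamma
\]
its asymptotic variance is therefore $O(n)$, while its actual variance grows exponentially in $n$ for every $N$. The lower bound comes from exponentially rare runs. It does not imply that a typical run is inaccurate, or that the normalized approximation $\eta_n^N$ fails. It does show that the remainder in the error bound of \cite{Schw12} can dominate the leading term for all subexponential numbers of particles.

\end{document}
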